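# Model-based reinforcement learning for infinite-horizon optimal tracking without a trajectory-dependent rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online optimal tracking is studied for control-affine nonlinear systems with unknown drift, known control effectiveness, a continuously differentiable value function, and a full-rank set of recorded data. The known guarantees for Bellman error extrapolation assume a rank condition along the future trajectory of the weights. That assumption is removed by means of a convex critic that learns the weights together with their outer product. The extrapolation points are fixed in advance, and their number can be taken polynomial in the state dimension and the number of basis functions. For sufficiently accurate approximations, sufficiently large gains, and initial states in a sublevel set of the value function, the tracking error is ultimately bounded. Under the same conditions the policy converges exponentially, from arbitrary initial weights, to a neighborhood of the optimal policy whose radius vanishes with the approximation, data, and smoothing errors. If the bases and the data are exact and the value function is radially unbounded in the tracking error, then tracking is global and asymptotic, the weights converge exponentially to their ideal values, and the excess total cost is at most inversely proportional to the learning rate.

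## I. Introduction

Reinforcement learning (RL) methods of actor-critic type approximate the solution of the Hamilton-Jacobi-Bellman (HJB) equation while the system is being controlled. Early guarantees for continuous-time regulation [1] and tracking [2] rely on persistence of excitation. Kamalapurkar, Andrews, Walters, and Dixon [3] avoid that requirement by identifying the drift from recorded data and extrapolating the Bellman error (BE) to points away from the trajectory. Their Theorem 1 gives local ultimate boundedness of the tracking and weight errors.

That theorem assumes that the critic regressors at the extrapolation points have uniformly full rank for all time [3, Assumption 4]. The regressors depend on the weights being learned, and [3] poses the problem of finding sufficient conditions that can be checked beforehand. The theorem also restricts the initial weights, and its ultimate bound remains positive when the bases are exact. Later designs use moving extrapolation points with an excitation condition on the regressors [4]. The rank condition and the local conclusion are still present in recent work [5, Assumption 7 and Theorem 1].

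Other methods address parts of this difficulty. A robustifying term gives asymptotic stability for known dynamics in [6]. Value iteration [7] and homotopy-based policy iteration [8] do not need an initial admissible policy, but they iterate on recorded data under excitation or rank hypotheses of their own.

A separate line of work uses the fact that the value function is the largest subsolution of the HJB equation [9]–[11]. Sampling the corresponding inequalities leads to convex programs (cf. [12]–[14]), although an inequality that holds at the samples can fail between them. The closest precursor of the present construction is due to Berthier, Carpentier, Rudi, and Bach [15], who instead sample an equality between the Hamiltonian and a sum of squares. For polynomials, such an equality is determined by finitely many samples (see also [16]). The program in [15] is solved offline with a known model, and the effect of sampling in general is left open there.

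In this paper, the relaxation of Shor [17] is applied to the outer product of the critic weights. The result is a sum-of-squares representation of the kind used in [15], with features supplied by the critic basis. The main technical step is an error bound for the sampled relaxation that holds in the undiscounted problem, with an inexact basis and an inexact model. This bound takes the place of the rank condition in the Lyapunov analysis.

The contributions, under the hypotheses of [3] on the system, the value function, and the recorded data, are as follows.

1. In a class of linear-quadratic problems, the rank condition is shown to fail, for every choice of points, whenever learning succeeds from a policy that does not stabilize the initial model (Proposition 1). The update laws are therefore changed.
2. For the new laws, ultimate boundedness, exponential convergence to a neighborhood of the optimal policy, and a cost bound are proved without the rank condition (Theorem 1). The result requires accurate approximations, large gains, and an initial state in a sublevel set. Any prescribed accuracy is attainable with a rich enough basis, an accurate enough identifier, and possibly more points (Corollary 1).
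3. For exact bases, exact data, and a value function that is radially unbounded in the tracking error, global asymptotic tracking and convergence to the optimal policy itself are proved (Theorem 2).

## II. Problem formulation and exact solution

The system is $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Both $f$ and $g$ are locally Lipschitz, $g$ is known, and $f$ is unknown. The desired trajectory is $x_d$ and the tracking error is $e\triangleq x-x_d$.

**Assumption 1** [2], [3]. The matrix $g(x)$ has full column rank for every $x$. The functions $g$ and $g^+\triangleq(g^Tg)^{-1}g^T$ are bounded, by $\bar g$ and $\bar g^+$, and $g^+$ is locally Lipschitz.

**Assumption 2** [2], [3]. The signal $x_d$ is a bounded solution of $\dot x_d=h_d(x_d)$, where $h_d$ is known and locally Lipschitz. Along this solution, $(I-gg^+)(h_d-f)=0$.

Let $\mathcal D$ be the closure of $\{x_d(t):t\ge t_0\}$. It is compact and forward invariant under $h_d$. With $u_d\triangleq g^+(x_d)(h_d(x_d)-f(x_d))$, $\mu\triangleq u-u_d$, and $\zeta\triangleq(e,x_d)$, the dynamics are

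$$
\dot\zeta=F(\zeta)+G(\zeta)\mu,\qquad
F\triangleq\begin{bmatrix}f(x)+g(x)u_d-h_d(x_d)\\ h_d(x_d)\end{bmatrix},\quad
G\triangleq\begin{bmatrix}g(x)\\0\end{bmatrix}.
\tag{1}
$$

The cost is $J\triangleq\int_{t_0}^\infty r(\zeta,\mu)\,dt$, where $r(\zeta,\mu)\triangleq Q(e)+\|\mu\|_R^2$. Here $Q$ is continuous and positive definite, $R=R^T\succ0$, and $\|\mu\|_R^2\triangleq\mu^TR\mu$.

The following properties of the optimal value function $V^*$ are used in [3, Secs. II and VII], and are standing hypotheses in this paper. The function $V^*$ is continuously differentiable, and on $\mathbb R^n\times\mathcal D$ it satisfies

$$
\nabla V^*(F+G\mu^*)+r(\zeta,\mu^*)=0,\qquad \mu^*\triangleq-\tfrac12R^{-1}G^T\nabla V^{*T},
\tag{2}
$$

$$
\underline v(\|e\|)\le V^*(\zeta)\le\overline v(\|e\|),
\tag{3}
$$

where $\underline v$ and $\overline v$ are of class $\mathcal K$. Completing the square in (2) gives, for every $\mu$,

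$$
\nabla V^*(F+G\mu)+r(\zeta,\mu)=\|\mu-\mu^*(\zeta)\|_R^2.
\tag{4}
$$

Two radii $0<b<c$ are fixed so that

$$
\overline v(b)<\underline v(c).
\tag{5}
$$

Such radii always exist, and $b$ is arbitrary if $\underline v$ is unbounded. Define

$$
\mathcal B\triangleq\{\|e\|\le b\}\times\mathcal D,\qquad
\mathcal C\triangleq\{\|e\|\le c\}\times\mathcal D,\qquad
q(a)\triangleq\min_{a\le\|e\|\le c}Q(e).
$$

Along a solution of $\dot\zeta=F+G\mu^*$, the function $V^*$ does not increase. By Peano's theorem, (3), and (5), such a solution exists for all time from each point of $\mathcal B$, and it remains in $\mathcal C$.

## III. Bellman error

Let $\sigma:\mathbb R^{2n}\to\mathbb R^L$ be a vector of basis functions with a locally Lipschitz Jacobian $\nabla\sigma$. The estimate $w^T\sigma$ of $V^*$ generates the policy

$$
\hat\mu(\zeta,w)\triangleq-\tfrac12R^{-1}G^T\nabla\sigma^Tw.
\tag{6}
$$

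With $G_\sigma\triangleq\nabla\sigma GR^{-1}G^T\nabla\sigma^T\succeq0$, its BE is

$$
\delta_0(\zeta,w)\triangleq\min_\mu\{r(\zeta,\mu)+w^T\nabla\sigma(F+G\mu)\}
=Q(e)+w^T\nabla\sigma F-\tfrac14w^TG_\sigma w.
\tag{7}
$$

Let $\hat F$ denote $F$ with $f$ replaced everywhere, including in $u_d$, by an estimate $\hat f$. For actor weights $\hat W_a$ and extrapolation points $\zeta_i$, the rank condition of [3] reads

$$
\inf_{t\ge t_0}\lambda_{\min}\Big(\sum_i\frac{\omega_i\omega_i^T}{\rho_i}\Big)>0,\qquad
\omega_i\triangleq\nabla\sigma(\zeta_i)\big(\hat F(\zeta_i)+G(\zeta_i)\hat\mu(\zeta_i,\hat W_a)\big),
\tag{8}
$$

where $\rho_i\ge1$ are normalizing factors. The next observation shows that (8) is in part a restriction on the initial policy.

**Proposition 1.** *Let $g=R=I$, let $\sigma$ consist of the quadratic monomials in $e$, and let $\hat f$ be affine with linear part $\hat A(t)$. Write $\hat W_a^T(t)\sigma=e^T\Pi(t)e$ with $\Pi$ symmetric, and suppose that $\hat A$ and $\Pi$ are continuous in $t$. If (8) holds for some points $\zeta_i$, fixed or moving, and $\hat A(t_0)-\Pi(t_0)$ is not Hurwitz, then $\hat A(t)-\Pi(t)$ is never Hurwitz.*

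*Proof.* Put $A_c\triangleq\hat A-\Pi$. The $e$-component of $\hat F+G\hat\mu$ is $A_ce$. Thus, if $v^T\sigma=e^TSe$ with $S$ symmetric, then $v^T\omega_i=e_i^T(A_c^TS+SA_c)e_i$.

Suppose that $A_c$ is Hurwitz at some time. By continuity, $A_c^T$ has an eigenvalue on the imaginary axis at an earlier time. Let $\chi$ be a corresponding eigenvector. The matrix $S\triangleq\operatorname{Re}(\chi\chi^*)$ is nonzero and symmetric, and $A_c^TS+SA_c=0$. At that time the associated $v\ne0$ is orthogonal to every $\omega_i$, which contradicts (8). ∎

For a linear drift and a quadratic $Q$, the optimal closed-loop matrix is Hurwitz. Hence no selection of points can ensure both (8) and convergence from arbitrary initial weights.

A different error is therefore used. For $y=(w,X)$, with $X$ a symmetric $L\times L$ matrix, the *lifted BE* is

$$
\delta(\zeta,y)\triangleq Q(e)+w^T\nabla\sigma(\zeta)F(\zeta)-\tfrac14\operatorname{tr}(G_\sigma(\zeta)X).
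\tag{9}
$$

Its estimate $\hat\delta$ is obtained by replacing $F$ with $\hat F$. Pairs $y$ carry the inner product $\langle y,y'\rangle\triangleq w^Tw'+\operatorname{tr}(XX')$. The lifted BE is affine in $y$, and it is a lower bound for $\delta_0(\zeta,w)$ whenever $X\succeq ww^T$.

## IV. System identification

The drift is written as $f=\theta^T\sigma_f+\epsilon_\theta$, where $\sigma_f:\mathbb R^n\to\mathbb R^p$ is known and locally Lipschitz, and $\|\theta\|_F\le\bar\theta$ for a known $\bar\theta$. The estimate is $\hat f\triangleq\hat\theta^T\sigma_f$.

**Assumption 3** [3], [18]. Recorded triples $(x_j,u_j,\dot{\bar x}_j)$, $j=1,\dots,M$, are given. With $\sigma_{fj}\triangleq\sigma_f(x_j)$, they satisfy

$$
\underline\sigma\triangleq\lambda_{\min}\Big(\sum_j\sigma_{fj}\sigma_{fj}^T\Big)>0,\qquad
\|\dot{\bar x}_j-f(x_j)-g(x_j)u_j\|\le\bar d .
$$

Unlike (8), this rank condition concerns only data that are already available. Let $\mathcal X$ be a compact set that contains the points $x_j$ and every $e+x_d$ with $\zeta\in\mathcal C$. On $\mathcal X$, let $\|\epsilon_\theta\|\le\bar\epsilon_\theta$ and $\|\sigma_f\|\le\bar\sigma_f$.

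All update laws share a state-dependent learning rate $\eta$, which defines a learning time $\tau$:

$$
\eta\triangleq\eta_0\big(1+\operatorname{tr}G_\sigma(\zeta)\big),\qquad \dot\tau=\eta,\quad\tau(t_0)=0.
\tag{10}
$$

Here $\eta_0\ge1$ is a constant, so $\tau\ge\eta_0(t-t_0)$. The identifier is the concurrent learning identifier of [3], with gains proportional to $\eta$:

$$
\begin{aligned}
\dot{\hat x}&=\hat\theta^T\sigma_f(x)+g(x)u+2\eta\tilde x,\\
\dot{\hat\theta}&=\sigma_f(x)\tilde x^T+\frac{2\eta}{\underline\sigma}\sum_j\sigma_{fj}\big(\dot{\bar x}_j-g(x_j)u_j-\hat\theta^T\sigma_{fj}\big)^T,
\end{aligned}
\tag{11}
$$

where $\tilde x\triangleq x-\hat x$. Let $Z^2\triangleq\|\tilde x\|^2+\|\theta-\hat\theta\|_F^2$ and $Z_0\triangleq Z(t_0)$.

The terms containing $\sigma_f(x)$ cancel in the derivative of $Z^2$. Hence, as long as $\|\epsilon_\theta(x(t))\|\le\bar\epsilon_\theta$,

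$$
\tfrac12\tfrac{d}{dt}Z^2\le-2\eta Z(Z-Z_\infty),\qquad
Z_\infty\triangleq\frac{\bar\epsilon_\theta}{2}+\frac{\bar\epsilon_\theta+\bar d}{\underline\sigma}\sum_j\|\sigma_{fj}\|.
$$

Thus $Z\le Z_\infty+Z_0\exp(-2\tau)$, and the model error $\varphi\triangleq\sup_{\mathcal X}\|f-\hat f\|$ satisfies

$$
\varphi\le\bar\varphi+\bar\sigma_fZ_0\exp(-2\tau),\qquad \bar\varphi\triangleq\bar\sigma_fZ_\infty+\bar\epsilon_\theta.
\tag{12}
$$

## V. Value function approximation

The entries of $\sigma$ are selected to be linearly independent on $\mathcal B$ and to vanish on $\{0\}\times\mathcal D$, as $V^*$ does. Write $V^*=W^T\sigma+\epsilon$, where $\|W\|\le\bar W$ for a known $\bar W>0$, and let

$$
\bar\epsilon\triangleq\sup_{\mathcal C}\big(\|\nabla_e\epsilon\|+|\nabla_{x_d}\epsilon\,h_d|\big).
\tag{13}
$$

Since $\mathcal D$ is forward invariant, $\bar\epsilon$ depends only on the values of $\epsilon$ on $\mathbb R^n\times\mathcal D$.

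Define $\|w\|_{\mathcal B}\triangleq\sup_{\mathcal B}\|\nabla_e\sigma^Tw\|$. Integration along the segment from $(0,x_d)$ to $\zeta$ gives

$$
|w^T\sigma(\zeta)|\le\|e\|\,\|w\|_{\mathcal B},\qquad|\epsilon(\zeta)|\le b\bar\epsilon,\qquad\zeta\in\mathcal B.
\tag{14}
$$

In particular, $\|\cdot\|_{\mathcal B}$ is a norm, and $\|w\|\le c_\sigma\|w\|_{\mathcal B}$ for a constant $c_\sigma$ determined by the basis.

Let $c_g\triangleq\frac12\sup\|R^{-1/2}g^T\|$ and $c_+\triangleq\sup\|R^{1/2}g^+\|$. By (2),

$$
\delta_0(\zeta,W)=-\nabla\epsilon(F+G\mu^*)-\tfrac14\nabla\epsilon\, GR^{-1}G^T\nabla\epsilon^T.
$$

Therefore

$$
\sup_{\mathcal C}|\delta_0(\cdot,W)|\le\bar\Delta\triangleq\bar\epsilon\max\Big\{1,\sup_{\mathcal C}\|F+G\mu^*\|\Big\}+c_g^2\bar\epsilon^2.
\tag{15}
$$

The controller has the same form as in [3]:

$$
u=\hat\mu(\zeta,\hat W_a)+g^+(x_d)\big(h_d(x_d)-\hat f(x_d)\big).
\tag{16}
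$$

With $\tilde W_a\triangleq\hat W_a-W$, the policy $\hat\mu$ and the applied input $\mu=u-u_d$ satisfy

$$
\sup_{\mathcal B}\|\hat\mu(\cdot,\hat W_a)-\mu^*\|_R\le c_g\big(\|\tilde W_a\|_{\mathcal B}+\bar\epsilon\big),\qquad
\|\mu-\hat\mu(\zeta,\hat W_a)\|_R\le c_+\varphi.
\tag{17}
$$

## VI. Simulation of experience

Let $\mathcal H$ be the space of functions on $\mathcal C$ spanned by $Q$, the entries of $G_\sigma$, and the entries of $\nabla\sigma\hat F$ for all values of $\hat\theta$. This space is known in advance, and it contains $\hat\delta(\cdot,y)$ for every $y$ and $\hat\theta$. Since $\hat F$ is affine in $\hat\theta$,

$$
D\triangleq\dim\mathcal H\le1+L(1+np)+\tfrac12L(L+1).
$$

The *extrapolation points* $\zeta_1,\dots,\zeta_N\in\mathcal C$ and a constant $\Lambda\ge1$ are selected so that

$$
\sup_{\mathcal C}|\psi|\le\Lambda\max_i|\psi(\zeta_i)|,\qquad\forall\psi\in\mathcal H.
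\tag{18}
$$

Let $\mathcal W$ be a known compact convex subset of $\{\|w\|\le\bar W\}$ that contains $W$. The *anchor points* $z_1,\dots,z_{N_a}\in\mathcal B$ and constants $\Lambda_\sigma>0$ and $\varsigma\ge0$ are selected so that

$$
\|w-w'\|_{\mathcal B}\le\frac{\Lambda_\sigma}{N_a}\sum_j|(w-w')^T\sigma(z_j)|+\varsigma,\qquad\forall w,w'\in\mathcal W.
\tag{19}
$$

Neither condition involves $\theta$, $W$, or the closed-loop trajectory. Both can always be met, by classical constructions of norming sets (cf. [19]).

**Lemma 1.** *Condition (18) can be met with $N=\Lambda=D$, and also with $\Lambda=2$ and a finite $N$. Condition (19) can be met with $\mathcal W=\{\|w\|\le\bar W\}$, $N_a=L$, and $\varsigma=0$.*

*Proof.* Let $\psi_1,\dots,\psi_D$ be a basis of $\mathcal H$, and choose $D$ points that maximize $|\det[\psi_l(\zeta_i)]|$. The maximum is positive by linear independence. By Cramer's rule, each Lagrange function of these points is bounded by one on $\mathcal C$, so $\Lambda=D$ is admissible.

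For $\Lambda=2$, take a finite $\frac12$-net of the unit sphere of $\mathcal H$ in the supremum norm. For each member of the net, include a point at which its absolute value equals one.

For (19), take any $L$ points with $\det[\sigma(z_1)\cdots\sigma(z_L)]\ne0$ and use the equivalence of norms on $\mathbb R^L$. ∎

Maximizing the determinant is not essential. Any $D$ points with a nonzero determinant satisfy (18) for some finite $\Lambda$. A smaller $\mathcal W$ and a positive $\varsigma$ are needed only in Corollary 1.

A subscript $i$ now denotes evaluation at $\zeta_i$. Let $P$ be the orthogonal projector onto the range of $\bar G\triangleq\frac1N\sum_iG_{\sigma i}$, and choose $\gamma>0$ with $\bar G\succeq\gamma P$. If $\bar Gv=0$, then $v^TG_\sigma v\in\mathcal H$ vanishes at each $\zeta_i$, and hence on $\mathcal C$. Since $G_\sigma\succeq0$, it follows that $G_\sigma=PG_\sigma P$ on $\mathcal C$.

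The critic takes values in

$$
\mathcal Y\triangleq\left\{(w,X):\ w\in\mathcal W,\ X=PXP,\ \operatorname{tr}X\le\bar W^2,\ \begin{bmatrix}1&w^TP\\Pw&X\end{bmatrix}\succeq0\right\}.
$$

This set is compact and convex, has diameter at most $2(\bar W+\bar W^2)$, and contains $y^*\triangleq(W,PWW^TP)$. For $y\in\mathcal Y$ and $\zeta\in\mathcal C$,

$$
\delta_0(\zeta,w)=\delta(\zeta,y)+\tfrac14\operatorname{tr}(G_\sigma(\zeta)\Sigma),\qquad \Sigma\triangleq X-Pww^TP\succeq0.
\tag{20}
$$

The critic reduces the largest extrapolated lifted BE while raising the mean of the value estimate over the anchor points. Let $\ell\triangleq\frac1{N_a}\sum_j\sigma(z_j)$. For a smoothing parameter $s>0$ and a gain $\kappa>0$, put $\beta\triangleq\ln(2N)/s$ and

$$
\lambda_i\triangleq\frac{\sinh(\beta\hat\delta_i(y))}{\sum_l\cosh(\beta\hat\delta_l(y))},\qquad
\Omega(y,\hat\theta,s)\triangleq(-\ell,0)+\kappa\sum_i\lambda_i\big(\nabla\sigma_i\hat F_i,\,-\tfrac14G_{\sigma i}\big).
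\tag{21}
$$

The update laws are

$$
\dot\xi=\eta\big(\hat y-\xi-k\,\Omega(\hat y,\hat\theta,s)\big),\qquad \hat y=(\hat W_c,\hat X)\triangleq\operatorname{proj}_{\mathcal Y}(\xi),
\tag{22}
$$

$$
\dot{\hat W}_a=-\eta(\hat W_a-\hat W_c),\qquad s\triangleq s_\infty+\exp(-2\tau).
\tag{23}
$$

Here $k>0$ and $s_\infty\ge0$ are constants, $\xi$ is an unconstrained pair of the same type as $y$, and $\operatorname{proj}_{\mathcal Y}$ is the nearest-point projection. The closed-loop vector field is locally Lipschitz. The weights in (21) come from the entropic smoothing of [20]. The law (22) is a leaky form of dual averaging, and the function $V_c$ used below is the associated Fenchel coupling (cf. [21]).

Two properties of the weights $\lambda_i$ are needed:

$$
\sum_i|\lambda_i|\le1,\qquad\sum_i\lambda_i\hat\delta_i\ge\max_i|\hat\delta_i|-s.
\tag{24}
$$

To verify them, let $\pi_i^\pm\triangleq\exp(\pm\beta\hat\delta_i)/E$, where $E$ normalizes these $2N$ numbers to sum to one. Then $\lambda_i=\pi_i^+-\pi_i^-$, which gives the first property. Moreover, $\beta\sum_i\lambda_i\hat\delta_i$ equals $\ln E$ minus the entropy of $\pi$, and is therefore at least $\beta\max_i|\hat\delta_i|-\ln(2N)$.

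## VII. Stability analysis

Define $b_0\triangleq\min\{b,1/(4\Lambda_\sigma)\}$, and select constants

$$
T\ge\frac{\overline v(b)}{q(b_0)},\qquad
L_\delta\ge\max_i\Big(\|\nabla\sigma_iF_i\|+\tfrac12\bar W\|G_{\sigma i}\|\Big).
$$

An admissible $L_\delta$ can be computed from $\bar\theta$ and $\bar\epsilon_\theta$. With

$$
c_1\triangleq\max\Big\{2\Lambda_\sigma c_\sigma\Big(1+2\bar W+\frac{4L_\delta}\gamma\Big),\ \frac4\gamma\Big\},
$$

the sufficient gain conditions are

$$
\kappa\ge1+2T\Lambda,\qquad k\ge2(\bar W+\bar W^2)c_1.
\tag{25}
$$

Their right-hand sides contain no gains, so (25) can always be satisfied.

Let $K\triangleq(1+\bar g\bar g^+)\sup_{w\in\mathcal W}\sup_{\mathcal C}\|\nabla_e\sigma^Tw\|$. The vector $F-\hat F$ has zero $x_d$-component, and its norm on $\mathcal C$ is at most $(1+\bar g\bar g^+)\varphi$. Hence

$$
|\delta(\zeta,y)-\hat\delta(\zeta,y)|\le K\varphi,\qquad\zeta\in\mathcal C,\ y\in\mathcal Y.
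\tag{26}
$$

The following lemma replaces the rank condition. It holds on all of $\mathcal Y$, whether or not the policy generated by $w$ is stabilizing.

**Lemma 2.** *Suppose that (18), (19), and (25) hold. For any $y=(w,X)\in\mathcal Y$, any $\hat\theta$, and any $s>0$, put $\tilde w\triangleq w-W$, $\rho\triangleq\max_i|\hat\delta_i(y)|$, $\Delta\triangleq\bar\Delta+K\varphi$, and*

$$
\Psi\triangleq\frac{\|\tilde w\|_{\mathcal B}}{2\Lambda_\sigma}+\rho+\Delta,\qquad
\iota\triangleq\kappa(2\Delta+s)+4b\bar\epsilon+\frac{\varsigma}{\Lambda_\sigma}.
$$

*Then*

$$
\langle\Omega(y,\hat\theta,s),y-y^*\rangle\ge\Psi-\iota,\qquad\|y-y^*\|\le c_1\Psi.
\tag{27}
$$

*Proof.* By (18), (20), and (26),

$$
\delta_0(\zeta,w)\ge\delta(\zeta,y)\ge-(\Lambda\rho+\Delta),\qquad\forall\zeta\in\mathcal C.
\tag{28}
$$

Consider a solution of $\dot\zeta=F+G\mu^*$ that starts at $z_j$ at time zero. It remains in $\mathcal C$, and $\|e(t_1)\|\le b_0$ for some $t_1\in[0,T]$. Indeed, otherwise $V^*(\zeta(T))\le\overline v(b)-Tq(b_0)\le0$ while $e(T)\neq0$, contrary to (3). Along this solution, (2), (7), and (28) give

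$$
\frac d{dt}\big(w^T\sigma-V^*\big)=w^T\nabla\sigma(F+G\mu^*)+r(\zeta,\mu^*)\ge\delta_0(\zeta,w)\ge-(\Lambda\rho+\Delta).
$$

Integrate over $[0,t_1]$, note that $w^T\sigma-V^*=\tilde w^T\sigma-\epsilon$, and apply (14) at the endpoints, both of which lie in $\mathcal B$. The result is

$$
\tilde w^T\sigma(z_j)\le B\triangleq\frac{\|\tilde w\|_{\mathcal B}}{4\Lambda_\sigma}+2b\bar\epsilon+T(\Lambda\rho+\Delta).
$$

Since $B\ge0$, this implies $|\tilde w^T\sigma(z_j)|\le2B-\tilde w^T\sigma(z_j)$. Averaging over $j$ and using (19) yields

$$
-\ell^T\tilde w\ge\frac{\|\tilde w\|_{\mathcal B}}{2\Lambda_\sigma}-2T(\Lambda\rho+\Delta)-4b\bar\epsilon-\frac\varsigma{\Lambda_\sigma}.
\tag{29}
$$

By (15), (20), and (26), $|\hat\delta_i(y^*)|\le\Delta$. Since $\hat\delta_i$ is affine in $y$, (24) gives

$$
\langle\Omega,y-y^*\rangle=-\ell^T\tilde w+\kappa\sum_i\lambda_i\big(\hat\delta_i(y)-\hat\delta_i(y^*)\big)\ge-\ell^T\tilde w+\kappa(\rho-s-\Delta).
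$$

Insert (29), and use $\kappa-2T\Lambda\ge1$ and $\kappa+2T+1\le2\kappa$. This proves the first inequality in (27).

For the second, observe that $|\delta_0(\zeta_i,w)-\delta_0(\zeta_i,W)|\le L_\delta\|\tilde w\|$. Hence (15), (20), and (26) give

$$
\tfrac14\operatorname{tr}(G_{\sigma i}\Sigma)=\delta_0(\zeta_i,w)-\delta(\zeta_i,y)\le L_\delta\|\tilde w\|+\rho+\Delta.
$$

Because $\Sigma=P\Sigma P\succeq0$, averaging over $i$ shows that

$$
\|\Sigma\|_F\le\operatorname{tr}\Sigma\le\frac4\gamma\big(L_\delta\|\tilde w\|+\rho+\Delta\big).
$$

Finally, $\|ww^T-WW^T\|_F\le2\bar W\|\tilde w\|$, so $\|y-y^*\|\le(1+2\bar W)\|\tilde w\|+\|\Sigma\|_F\le c_1\Psi$. ∎

The candidate Lyapunov function for the actor and the critic is

$$
V_L\triangleq\|\tilde W_a\|_{\mathcal B}+\frac{4\Lambda_\sigma}kV_c,\qquad
V_c\triangleq\tfrac12\|\xi-y^*\|^2-\tfrac12\|\xi-\hat y\|^2.
$$

Let $\tilde y\triangleq\hat y-y^*$. Half the squared distance to a closed convex set is continuously differentiable, with gradient $\xi-\hat y$, so $\nabla_\xi V_c=\tilde y$. The projection inequality $\langle\xi-\hat y,\tilde y\rangle\ge0$ gives

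$$
V_c=\tfrac12\|\tilde y\|^2+\langle\xi-\hat y,\tilde y\rangle\ge\tfrac12\|\tilde y\|^2.
\tag{30}
$$

The ultimate bounds are expressed in terms of

$$
\bar\iota\triangleq4\Lambda_\sigma\big(\kappa(2\bar\Delta+2K\bar\varphi+s_\infty)+4b\bar\epsilon\big)+4\varsigma,\qquad
\nu\triangleq c_g(\bar\iota+\bar\epsilon)+c_+\bar\varphi.
\tag{31}
$$

The transients are expressed in terms of

$$
C_0\triangleq V_L(t_0)+4\Lambda_\sigma\kappa(1+2K\bar\sigma_fZ_0),\qquad C_1\triangleq c_gC_0+c_+\bar\sigma_fZ_0.
$$

None of these constants depends on $\eta_0$. They depend on $x(t_0)$ only through $\tilde x(t_0)$, which can be set to zero.

**Lemma 3.** *Suppose that Assumptions 1–3, (18), (19), and (25) hold. Let $[t_0,t_1)$ be an interval on which the closed-loop solution exists and $\|\epsilon_\theta(x(t))\|\le\bar\epsilon_\theta$. Then $\tilde x$, $\hat\theta$, $\xi$, and $\hat W_a$ are bounded on this interval, and*

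$$
V_L\le\bar\iota+C_0\exp(-\tau).
\tag{32}
$$

*Proof.* All derivatives are taken with respect to $\tau$. The diameter bound for $\mathcal Y$, (25), and (27) imply $\|\tilde y\|^2\le k\Psi$. Thus (22), (27), and (30) give

$$
\frac{dV_c}{d\tau}=-V_c+\tfrac12\|\tilde y\|^2-k\langle\Omega,\tilde y\rangle\le-V_c-\frac k2\Psi+k\iota.
$$

By (23), $\tilde W_a(\tau+h)=(1-h)\tilde W_a(\tau)+h(\hat W_c(\tau)-W)+o(h)$. The upper right Dini derivative therefore satisfies

$$
D^+\|\tilde W_a\|_{\mathcal B}\le-\|\tilde W_a\|_{\mathcal B}+\|\hat W_c-W\|_{\mathcal B}\le-\|\tilde W_a\|_{\mathcal B}+2\Lambda_\sigma\Psi.
$$

The terms in $\Psi$ cancel in the derivative of $V_L$, and (12) yields

$$
D^+V_L\le-V_L+4\Lambda_\sigma\iota\le-V_L+\bar\iota+4\Lambda_\sigma\kappa(1+2K\bar\sigma_fZ_0)\exp(-2\tau).
$$

The comparison lemma [22, Lemma 3.4] gives (32), which bounds $\hat W_a$. The signals $\tilde x$ and $\hat\theta$ were bounded in Section IV, so $\Omega$ is bounded by (24). In the time $\tau$, (22) is then a stable linear filter with a bounded input, and $\xi$ is bounded. ∎

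**Theorem 1.** *Suppose that Assumptions 1–3 and the standing hypotheses of Section II hold, and that the points and gains satisfy (18), (19), and (25). Let $\xi(t_0)$, $\hat W_a(t_0)$, $\hat\theta(t_0)$, and $\hat x(t_0)$ be arbitrary. Suppose that, for some $a\in(0,b)$,*

$$
2\nu^2<q(a),\qquad\max\{V^*(\zeta(t_0)),\overline v(a)\}+\frac{C_1^2}{\eta_0}<\underline v(b).
\tag{33}
$$

*Then the solution under (10), (11), (16), (22), and (23) exists for all $t\ge t_0$ and satisfies $\|e(t)\|<b$. The signals $\hat x$, $\hat\theta$, $\xi$, $\hat W_a$, and $u$ are bounded, and*

$$
\limsup_{t\to\infty}\|e(t)\|\le\underline v^{-1}(\overline v(a)),
\tag{34}
$$

$$
\sup_{\zeta\in\mathcal B}\|\hat\mu(\zeta,\hat W_a(t))-\mu^*(\zeta)\|_R\le\nu+C_1\exp(-\eta_0(t-t_0)),
\tag{35}
$$

$$
\int_{t_0}^tr(\zeta,\mu)\,dt'\le V^*(\zeta(t_0))+\frac{C_1^2}{\eta_0}+2\nu^2(t-t_0).
\tag{36}
$$

*Proof.* By (3) and (33), $\|e(t_0)\|<b$. Let $[t_0,t_1)$ be the maximal interval on which the solution exists and $\|e\|<b$. On this interval $x\in\mathcal X$, so (12) and Lemma 3 apply. Together with (17), they give (35) and

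$$
\|\mu-\mu^*(\zeta)\|_R\le\nu+C_1\exp(-\eta_0(t-t_0)).
$$

Let $\varpi(t)\triangleq\eta_0^{-1}C_1^2\exp(-2\eta_0(t-t_0))$. By (4),

$$
\frac d{dt}(V^*+\varpi)\le-r(\zeta,\mu)+2\nu^2.
\tag{37}
$$

Whenever $V^*>\overline v(a)$, one has $\|e\|>a$, and the right-hand side of (37) is at most $2\nu^2-q(a)<0$. For such a time $t$, integrate (37) from the last earlier time at which $V^*\le\overline v(a)$, or from $t_0$ if there is none. This shows that, throughout $[t_0,t_1)$,

$$
V^*(\zeta(t))\le\max\{V^*(\zeta(t_0)),\overline v(a)\}+C_1^2/\eta_0.
$$

By (33), $\|e\|$ stays bounded away from $b$. The other signals listed in the theorem are bounded by Lemma 3 and (16). The rate $\eta$ is bounded as well, so $\tau$ is bounded on bounded intervals. Hence $t_1=\infty$.

Integrating (37) gives (36). For all large $t$, $|\dot\varpi|\le\frac12(q(a)-2\nu^2)$, so $\dot V^*\le-\frac12(q(a)-2\nu^2)$ whenever $V^*>\overline v(a)$. The trajectory therefore enters the set $\{V^*\le\overline v(a)\}$ and eventually remains there, which proves (34). ∎

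**Remark 1.** If $V^*(\zeta(t_0))$ and $\overline v(a)$ are less than $\underline v(b)$, the second condition in (33) is met for any initial weights by increasing $\eta_0$, and this leaves $\nu$ unchanged. For fixed design constants and $\varsigma=0$, (31) gives $\nu=O(\bar\epsilon+\bar\epsilon_\theta+\bar d+s_\infty)$. In contrast, the residual in [3, Eq. (22)] contains terms in $\bar W$ that remain when every approximation error is zero. The present result does require approximation on the larger set $\mathcal C$ for conclusions on $\mathcal B$.

The constants $\Lambda$ and $\Lambda_\sigma$ may grow with $L$, so (31) alone does not show that a richer basis improves the bound. The following corollary closes this gap.

**Corollary 1.** *Suppose that Assumptions 1–3 and the standing hypotheses of Section II hold, and let $\alpha>0$. There is an $\epsilon_0>0$, independent of the basis $\sigma$, with the following property. If $\max\{\bar\epsilon,\bar\varphi,s_\infty\}\le\epsilon_0$, then $\mathcal W$, finitely many points, and the gains can be selected so that (18), (19), and (25) hold and $\nu\le\alpha$. The selection uses a bound and a modulus of continuity for $\nabla_eV^*$ on $\mathcal C$. Polynomial bases of sufficiently high degree achieve $\bar\epsilon\le\epsilon_0$.*

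*Proof.* Fix $\alpha_1\in(0,1]$ with $16\sqrt n\,c_g\alpha_1\le\alpha/2$, and let $K_0\ge1+\sup_{\mathcal C}\|\nabla_eV^*\|$. Choose $h\in(0,b]$ such that $\nabla_eV^*$ varies by at most $\alpha_1$ between points of $\mathcal B$ at distance at most $h$.

Let $\mathcal W$ consist of those $w$ with $\|w\|\le\bar W$ for which $\nabla_e\sigma^Tw$ is bounded by $K_0$ on $\mathcal C$ and varies by at most $2\alpha_1$ between such points. This set is compact and convex, and it contains $W$ if $\bar\epsilon\le\alpha_1/2$.

As anchor points, take a finite $h/3$-net of $\{\|e\|\le b-h/3\}\times\mathcal D$, together with its translates by $h/3$ along each coordinate axis of $e$. Every $\zeta\in\mathcal B$ is within $2h/3$ of a net point. The segments from that point to its translates lie in $\mathcal B$, within distance $h$ of $\zeta$. For $U\triangleq(w-w')^T\sigma$ with $w,w'\in\mathcal W$, the mean value theorem on these segments gives

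$$
\Big|\frac{\partial U}{\partial e_l}(\zeta)\Big|\le4\alpha_1+\frac3h\sum_j|U(z_j)|,\qquad l=1,\dots,n.
$$

Thus (19) holds with $\varsigma=4\sqrt n\,\alpha_1$ and $\Lambda_\sigma=3\sqrt n\,N_a/h$, neither of which depends on the basis.

Take $\Lambda=2$ from Lemma 1, $T=\overline v(b)/q(b_0)$, and $\kappa=1+4T$. These constants and the bound $K\le(1+\bar g\bar g^+)K_0$ are also independent of the basis. The gain $k$ depends on the basis but does not enter $\nu$. For $\bar\epsilon\le\alpha_1/2$, (15) and (31) now give

$$
\nu\le16\sqrt n\,c_g\alpha_1+C(\bar\epsilon+\bar\varphi+s_\infty),
$$

with $C>0$ independent of the basis. It suffices to take $\epsilon_0=\min\{\alpha_1/2,\alpha/(6C)\}$.

For the last assertion, let $V_p$ be a polynomial close to $V^*$ in the $C^1$ norm on a ball containing $\mathcal C$. Use the approximation $V_p(e,x_d)-V_p(0,x_d)$, which is a combination of monomials that vanish at $e=0$. On $\mathbb R^n\times\mathcal D$, its error equals $(V^*-V_p)(e,x_d)-(V^*-V_p)(0,x_d)$, so (13) can be made arbitrarily small. A polynomial that vanishes on $\mathcal B$ vanishes on $\mathbb R^n\times\mathcal D$. Monomials that are linearly dependent on $\mathcal B$ can therefore be eliminated without changing $\bar\epsilon$. ∎

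When the bases are exact, the state-dependent rate (10) removes the restriction on the initial state.

**Theorem 2.** *Suppose that Assumptions 1–3 and the standing hypotheses of Section II hold, with $\underline v$ unbounded. Let $f=\theta^T\sigma_f$ on $\mathbb R^n$, $V^*=W^T\sigma$ on $\mathbb R^n\times\mathcal D$, and $\bar d=0$. Let (18), (19), and (25) hold with $\varsigma=0$, which is possible with $D$ extrapolation points and $L$ anchor points, and take $s_\infty=0$.*

*Then, for every $\eta_0\ge1$, every $x(t_0)\in\mathbb R^n$, and all initial estimates, the closed-loop solution exists for all $t\ge t_0$. The signals $x$, $\hat x$, $\hat\theta$, $\xi$, $\hat W_a$, and $u$ are bounded, and $e(t)\to0$. The estimates $\hat\theta$, $\hat W_c$, and $\hat W_a$ converge exponentially to $\theta$, $W$, and $W$, and*

$$
\|\tilde W_a(t)\|\le c_\sigma C_0\exp(-\eta_0(t-t_0)),\qquad
J\le V^*(\zeta(t_0))+\frac{C_2^2}{2\eta_0},
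\tag{38}
$$

*where $C_2\triangleq\frac12c_\sigma C_0+c_+\bar\sigma_fZ_0$. If $\hat x(t_0)=x(t_0)$, then $C_0$ and $C_2$ do not depend on $x(t_0)$.*

*Proof.* Here $\bar\epsilon=\bar\epsilon_\theta=\bar\varphi=\bar\iota=0$. Since $\epsilon_\theta$ vanishes identically, (12) and Lemma 3 apply on the maximal interval of existence, wherever $x(t)$ lies. By (30) and (32),

$$
Z\le Z_0\exp(-2\tau),\qquad
\|\tilde W_a\|\le c_\sigma C_0\exp(-\tau),\qquad
\|\tilde y\|^2\le\frac{kC_0}{2\Lambda_\sigma}\exp(-\tau).
\tag{39}
$$

On all of $\mathbb R^n\times\mathcal D$, $\|\hat\mu-\mu^*\|_R^2=\frac14\tilde W_a^TG_\sigma\tilde W_a$. Together with (10), (12), and the second inequality in (17), this gives

$$
\|\mu-\mu^*(\zeta)\|_R^2\le\frac{\eta}{\eta_0}C_2^2\exp(-2\tau).
$$

Integrating (4) and substituting $d\tau=\eta\,dt$ yields

$$
V^*(\zeta(t))+\int_{t_0}^tr(\zeta,\mu)\,dt'\le V^*(\zeta(t_0))+\frac{C_2^2}{2\eta_0}.
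\tag{40}
$$

Since $\underline v$ is unbounded, $e$ is bounded. Then $\eta$ and the other listed signals are bounded, and the solution exists for all time. The convergence of the estimates and (38) follow from (39), (40), and $\tau\ge\eta_0(t-t_0)$.

Finally, $e$ and $\dot e$ are bounded, so $Q(e(t))$ is uniformly continuous, and it is integrable by (40). Barbalat's lemma [22, Lemma 8.2] gives $Q(e(t))\to0$. Since $e$ is bounded and $Q$ is continuous and positive definite, $e(t)\to0$. ∎

**Remark 2.** Theorem 2 uses the recorded data only through an exact linear relation in $\theta$. As in integral concurrent learning [23], the pair $(\sigma_{fj},\,\dot{\bar x}_j-g(x_j)u_j)$ can be replaced by $\big(\int\sigma_f\,dt,\ \int(\dot x-gu)\,dt\big)$ over a recorded interval. No derivative measurements are then needed, provided the integrated regressors have full rank.

## VIII. Conclusion

Lifting the Bellman error removes the trajectory-dependent rank condition from model-based RL for optimal tracking. Its place is taken by interpolation conditions on known functions, which can always be met before the controller is started. With sufficiently accurate approximations and large gains, the policy is learned from arbitrary initial weights, up to an explicit error. With exact bases, exact data, and a value function that is radially unbounded in the tracking error, the optimal policy itself is learned and tracking is global and asymptotic.

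The critic has $O(L^2)$ states and requires a projection onto a fixed convex set with a matrix inequality of order $L+1$. For $s_\infty=0$, its state stays bounded but the update approaches a switching law, so a positive $s_\infty$ is preferable in a numerical implementation. The number of points in Corollary 1 is finite, but it is not claimed to be polynomial. The results still assume a continuously differentiable value function and full-rank recorded data, and relaxing these hypotheses within the lifted formulation remains to be studied.

## References

[1] K. G. Vamvoudakis and F. L. Lewis, "Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem," *Automatica*, vol. 46, 2010.

[2] R. Kamalapurkar, H. Dinh, S. Bhasin, and W. E. Dixon, "Approximate optimal trajectory tracking for continuous-time nonlinear systems," *Automatica*, vol. 51, 2015.

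[3] R. Kamalapurkar, L. Andrews, P. Walters, and W. E. Dixon, "Model-based reinforcement learning for infinite-horizon approximate optimal tracking," arXiv:1506.00685, 2015.

[4] R. Kamalapurkar, J. A. Rosenfeld, and W. E. Dixon, "Efficient model-based reinforcement learning for approximate online optimal control," *Automatica*, vol. 74, 2016.

[5] T. Satharasi, T. E. Ogri, M. Qureshi, K. Volle, and R. Kamalapurkar, "Safe adaptive feedback control via barrier states," arXiv:2601.00476, 2026.

[6] K. G. Vamvoudakis, M. F. Miranda, and J. P. Hespanha, "Asymptotically stable adaptive-optimal control algorithm with saturating actuators and relaxed persistence of excitation," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 27, 2016.

[7] T. Bian and Z.-P. Jiang, "Reinforcement learning and adaptive optimal control for continuous-time nonlinear systems: A value iteration approach," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 33, 2022.

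[8] C. Chen, F. L. Lewis, K. Xie, and S. Xie, "Adaptive optimal control of unknown nonlinear systems via homotopy-based policy iteration," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[9] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[10] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Oper. Res.*, vol. 51, 2003.

[11] J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat, "Nonlinear optimal control via occupation measures and LMI-relaxations," *SIAM J. Control Optim.*, vol. 47, 2008.

[12] F. Lu, J. Mathias, S. Meyn, and K. Kalsi, "Model-free characterizations of the Hamilton-Jacobi-Bellman equation and convex Q-learning in continuous time," arXiv:2210.08131, 2022.

[13] B. Hamzi and U. Vaidya, "Kernel-based LMI approaches to solving the Hamilton-Jacobi-Bellman equation and nonlinear optimal control," arXiv:2603.01084, 2026.

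[14] A. Martinelli, L. Pezzetti, N. Schmid, F. Dörfler, and J. Lygeros, "Bounded linear programs for data-driven optimal control via moment-matching," arXiv:2608.24709, 2026.

[15] E. Berthier, J. Carpentier, A. Rudi, and F. Bach, "Infinite-dimensional sums-of-squares for optimal control," arXiv:2110.07396, 2021.

[16] J. Löfberg and P. A. Parrilo, "From coefficients to samples: A new approach to SOS optimization," in *Proc. IEEE Conf. Decis. Control*, 2004.

[17] N. Z. Shor, "Quadratic optimization problems," *Soviet J. Comput. Syst. Sci.*, vol. 25, 1987.

[18] G. Chowdhary and E. Johnson, "Theory and flight-test validation of a concurrent-learning adaptive controller," *J. Guid. Control Dyn.*, vol. 34, 2011.

[19] J.-P. Calvi and N. Levenberg, "Uniform approximation by discrete least squares polynomials," *J. Approx. Theory*, vol. 152, 2008.

[20] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

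[21] P. Mertikopoulos and W. H. Sandholm, "Learning in games via reinforcement and regularization," *Math. Oper. Res.*, vol. 41, 2016.

[22] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[23] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence using finite excitation," *Int. J. Adapt. Control Signal Process.*, vol. 33, 2019.
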